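\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\hta}{\hat{\theta}}
\newcommand{\Rlr}{R_{\mathrm{LR}}}
\newcommand{\Rsc}{R_{\mathrm{S}}}
\newcommand{\Rwe}{R_{\mathrm{W}}}
\newcommand{\Rwo}{R_{\mathrm{W2}}}
\newcommand{\Rwt}{R_{\mathrm{W3}}}
\newcommand{\Rwf}{R_{\mathrm{W4}}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\renewcommand{\arraystretch}{1.35}

\begin{document}

\title{A Short Derivation of the Edgeworth Expansions\\ for the Signal Significance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Volobouev and Trindade gave third-order Edgeworth expansions for six statistics
that test for a signal in a mixture model, and a fourth-order expansion for the
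signed likelihood ratio. We derive all of them by hand, with error bounds, and
without evaluating any joint cumulant of log-likelihood derivatives. The
coefficients are universal polynomials in three moments, so they can be read
off from solvable cases: a binomial experiment, a sample padded with
uninformative observations, and a Gaussian experiment with one extra
observation. One coefficient, in the mean of a Wald-type statistic, is
corrected. The new value agrees with the simulations in the original study.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A claim to have found a new particle rests on a very small $p$\,-value, usually
computed from a normal approximation. With a limited number of events that
approximation may be poor, and one needs its leading corrections. We consider
$n$ independent observations from the density
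\begin{equation}\label{eq:model}
 p(x|\alpha)=\alpha s(x)+(1-\alpha)b(x),
\end{equation}
where the signal $s$ and the background $b$ are known. The fraction $\alpha$ is
fitted by maximum likelihood, without restriction to $[0,1]$, and the test is of
$\mathcal H_0:\alpha=0$ against $\mathcal H_1:\alpha>0$.

Volobouev and Trindade~\cite{vt} found the corrections for six statistics. They
expand each statistic in the derivatives of the log-likelihood, express its
cumulants through the joint cumulants of those derivatives, and specialize to
\eqref{eq:model}. Two cases start from general formulas in~\cite{severini}; for
the others, and for the fourth-order result, the outcome of the expansion is
reported without the intermediate algebra.

The log-likelihood of \eqref{eq:model} is also the dual form of the empirical
likelihood for a mean~\cite{owen,myk95}. The $n^{-1}$ term for the likelihood
ratio (LR) is therefore given by the Bartlett factor of DiCiccio, Hall and
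Romano~\cite{dhr}, who also obtained it by a cumulant calculation; see
\cite{liuchen} for an account. The vanishing of high-order LR terms has been
explained by a Bayesian argument~\cite{bickelghosh} and by Bartlett
identities~\cite{myk99}, and \cite{myk01} gives a symbolic scheme for the
leading term of each LR cumulant.

Here the multivariate expansions are never worked out. We use only their
\emph{form}, which leaves four unknown polynomials at third order and four more
at fourth order, and we find these from examples. What remains is arithmetic
with short power series. Fixing universal coefficients by examples is an old
device, familiar from heat kernel asymptotics~\cite{gilkey}. The use of a
Gaussian limit with extra summands to describe Edgeworth terms is due to
G\"otze~\cite{gotze}; see also~\cite{gnu}. Our contribution is the observation
that a single extra summand, the binomial case, and a thinning identity
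together determine every coefficient in this problem.

Section~\ref{sec:tools} sets up the statistics and the form of their
expansions. Section~\ref{sec:main} states the results and derives those of
third order. Section~\ref{sec:check} compares the corrected coefficient with
simulations, and section~\ref{sec:discuss} closes with some remarks. The
remainder estimates and the fourth-order terms are in the two appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and Higher-Order Techniques}\label{sec:tools}

All probabilities are under $\mathcal H_0$, and $s$ vanishes wherever $b$ does.
Let $X$ have density $b$, and put
\[
 Y=\frac{s(X)/b(X)-1}{\tau},\qquad \tau^2=\int\frac{s^2}{b}-1>0 .
\]
Then $\E Y=0$ and $\E Y^2=1$, and the three shape constants of~\cite{vt} are
$\ga=\E Y^3$, $\rho=\E Y^4$ and $\xi=\E Y^5$. Write
\[
 \ep=n^{-1/2},\qquad \la_3=\ga\ep,\qquad \la_4=\rho\ep^2,\qquad \la_5=\xi\ep^3 .
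\]
With $y_i=\ep Y_i$ and $\theta=\alpha\tau\sqrt n$, the log-likelihood relative
to $\mathcal H_0$ is the concave function
\begin{equation}\label{eq:L}
 L(\theta)=\sum_{i=1}^n\log(1+\theta y_i),
\end{equation}
and the expected information at $\theta=0$ is $1$. Let $\hta$ maximize $L$, let
$J=-L''(\hta)$, and define $\sigma^\pm>0$ by
$L(\hta\pm\sigma^\pm)=L(\hta)-\frac12$. Table~\ref{tab:stats} lists the signed
statistics of~\cite{vt} in this notation. On the exponentially rare event that
the $y_i$ fail to take both signs, we set them all to $0$. These definitions
make sense for any $Y$ with mean $0$ and variance $1$.

\begin{table}[h]
\caption{The six signed statistics.}\label{tab:stats}
\centering
\begin{tabular}{ll@{\qquad}ll}
\toprule
Likelihood ratio & $\Rlr=\operatorname{sgn}(\hta)\sqrt{2L(\hta)}$ &
Observed Wald & $\Rwo=\hta\sqrt J$\\
Score & $\Rsc=L'(0)$ & Wald-type 3 & $\Rwt=2\hta/(\sigma^++\sigma^-)$\\
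Expected Wald & $\Rwe=\hta$ & Wald-type 4 & $\Rwf=\hta/\sigma^-$\\
\bottomrule
\end{tabular}
\end{table}

The regularity conditions, which \cite{vt} leaves implicit, are the customary
ones for Edgeworth expansions.
\begin{description}
\item[(M)] $\E|Y|^M<\infty$ for a sufficiently large absolute constant $M$.
\item[(C)] Cram\'er's condition:
 $\limsup_{|t|\to\infty}|\E\exp(i\sum_{k=1}^6t_kY^k)|<1$.
\end{description}
Condition (C) holds if the law of $Y$ has an absolutely continuous
component~\cite[sec.~2.4]{hall}. Some such condition is needed for tail
probabilities, since a two-valued $Y$ produces jumps of order $\ep$. The
cumulants need only (M).

We write $\Phi$ and $\phi$ for the standard normal distribution function and
density, $H_j$ for the Hermite polynomials, $[x^m]$ for the coefficient of
$x^m$, and $u=it$. Recall that
\begin{equation}\label{eq:hermite}
 \int e^{uz}\phi(z)H_j(z)\,dz=u^je^{u^2/2},\qquad
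 \int_{-\infty}^z\phi H_j=-\phi(z)H_{j-1}(z)\quad(j\ge1).
\end{equation}

\begin{lemma}
For each statistic $R$ in Table~\ref{tab:stats} there are eight polynomials
$q_3,\dots,q_{03}$ in $z$, independent of $n$ and of the law of $Y$, such that
\begin{equation}\label{eq:form}
 q=1+\la_3q_3+\big(\la_4q_4+\la_3^2q_{33}+\ep^2q_0\big)
 +\big(\la_5q_5+\la_3\la_4q_{34}+\la_3^3q_{333}+\ep^2\la_3q_{03}\big)
\end{equation}
has the following properties.
\begin{enumerate}
\item[(a)] Under \textup{(M)},
 $\E e^{uR}=\int e^{uz}\phi(z)q(z)\,dz+O(\ep^4)$ for each real $t$.
\item[(b)] Let $G$ be standard normal, and let $R_y$ be the same statistic
 computed from
 \begin{equation}\label{eq:Ly}
  L_y(\theta)=G\theta-\tfrac12\theta^2+\log(1+\theta y).
 \end{equation}
 Then $\int e^{uz}\phi(z)q_j(z)\,dz=[y^j]\,\E e^{uR_y}$ for $j=3,4,5$, in the
 expansion as $y\to0$.
\item[(c)] Under \textup{(M)} and \textup{(C)},
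 $P(R\le z)=\int_{-\infty}^z\phi q+O(\ep^4)$ uniformly in $z$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:form}, computes none of the polynomials. Our
other tool is Lagrange's formula, which is a change of variable in a residue:
if $F$ and $K$ are analytic at $0$, $K(0)>0$, and $r=x\sqrt{K(x)}$, then
\begin{equation}\label{eq:lagrange}
 [r^m]\,F(x)\frac{dx}{dr}=[x^m]\,F(x)K(x)^{-(m+1)/2}.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximated Cumulants and $\bm p$\,-Values}\label{sec:main}

\begin{theorem}
Assume \textup{(M)}. For each $R$ in Table~\ref{tab:stats} and each real $t$,
\begin{equation}\label{eq:cum}
 \E e^{uR}=\exp\Big(\sum_{j=1}^4\ka_j\frac{u^j}{j!}\Big)+O(n^{-3/2}),
\end{equation}
with the cumulants in Table~\ref{tab:cum}. If \textup{(C)} also holds, then
uniformly in $z$,
\begin{equation}\label{eq:cdf}
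 P(R\le z)=\Phi(z)-\phi(z)\left[\frac{A(z)}{\sqrt n}+\frac{B(z)}{n}\right]+O(n^{-3/2}),
\end{equation}
with the polynomials in Table~\ref{tab:cdf}. For $\Rlr$, both errors become
$O(n^{-2})$ if we add $\delta_1n^{-3/2}$ to $\ka_1$, add $\delta_3n^{-3/2}$ to
$\ka_3$, and add $(\delta_1+\delta_2H_2(z))n^{-3/2}$ to the bracket in
\eqref{eq:cdf}, where
\[
 \delta_1=\frac{\ga}{16}-\frac{\ga^3}{12}+\frac{5\ga\rho}{16}-\frac{11\xi}{40},\quad
 \delta_2=\frac{5\ga\rho}{12}-\frac{71\ga^3}{432}-\frac{3\xi}{10},\quad
 \delta_3=\frac{11\ga\rho}{4}-\frac{251\ga^3}{216}-\frac{9\xi}{5}.
\]
\end{theorem}

\begin{table}[h]
\caption{Cumulants in \eqref{eq:cum}.}\label{tab:cum}
\centering
\begin{tabular}{lcccc}
\toprule
 & $\ka_1$ & $\ka_2$ & $\ka_3$ & $\ka_4$\\
\midrule
$\Rlr$ & $-\frac{\ga}{6\sqrt n}$ & $1+\frac{18\rho-13\ga^2}{36n}$ & $0$ & $0$\\
$\Rsc$ & $0$ & $1$ & $\frac{\ga}{\sqrt n}$ & $\frac{\rho-3}{n}$\\
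$\Rwe$ & $0$ & $1+\frac{\rho-\ga^2-1}{n}$ & $\frac{\ga}{\sqrt n}$ & $\frac{\rho-3}{n}$\\
$\Rwo$ & $-\frac{\ga}{2\sqrt n}$ & $1+\frac{12\rho-5\ga^2}{4n}$ &
 $-\frac{2\ga}{\sqrt n}$ & $\frac{10\rho}{n}$\\
$\Rwt$ & $-\frac{\ga}{2\sqrt n}$ & $1+\frac{126\rho-65\ga^2}{36n}$ &
 $-\frac{2\ga}{\sqrt n}$ & $\frac{10\rho}{n}$\\
$\Rwf$ & $-\frac{\ga}{2\sqrt n}-\frac{2\rho-\ga^2}{3n}$ &
 $1+\frac{2\ga}{3\sqrt n}+\frac{126\rho-53\ga^2}{36n}$ &
 $-\frac{2\ga}{\sqrt n}-\frac{4\rho-\ga^2}{n}$ & $\frac{10\rho}{n}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[h]
\caption{Polynomials in \eqref{eq:cdf}.}\label{tab:cdf}
\centering
\begin{tabular}{lll}
\toprule
 & $A$ & $B$\\
\midrule
$\Rlr$ & $-\frac\ga6$ & $\frac{3\rho-2\ga^2}{12}z$\\
$\Rsc$ & $\frac\ga6H_2$ & $\frac{\rho-3}{24}H_3+\frac{\ga^2}{72}H_5$\\
$\Rwe$ & $\frac\ga6H_2$ &
 $\frac{\rho-\ga^2-1}{2}z+\frac{\rho-3}{24}H_3+\frac{\ga^2}{72}H_5$\\
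$\Rwo$ & $-\frac\ga2-\frac\ga3H_2$ &
 $\frac{3\rho-\ga^2}{2}z+\frac{5\rho+2\ga^2}{12}H_3+\frac{\ga^2}{18}H_5$\\
$\Rwt$ & $-\frac\ga2-\frac\ga3H_2$ &
 $\frac{63\rho-28\ga^2}{36}z+\frac{5\rho+2\ga^2}{12}H_3+\frac{\ga^2}{18}H_5$\\
$\Rwf$ & $-\frac\ga2+\frac\ga3z-\frac\ga3H_2$ &
 $\frac{\ga^2-2\rho}{3}+\frac{63\rho-22\ga^2}{36}z-\frac{2\rho}{3}H_2
 +\frac{15\rho+8\ga^2}{36}H_3-\frac{\ga^2}{9}H_4+\frac{\ga^2}{18}H_5$\\
\bottomrule
\end{tabular}
\end{table}

These are the formulas of~\cite{vt}, with one change. The first cumulant of
$\Rwf$ appears there with $3\rho-\ga^2$ in place of $2\rho-\ga^2$, and the
constant term of its $B$ differs accordingly.

By part (c) of the Lemma and \eqref{eq:hermite}, Table~\ref{tab:cdf} follows
from Table~\ref{tab:cum}: expand $\exp(\sum\ka_ju^j/j!-u^2/2)-1$ through order
$\ep^2$, and replace $u^j$ by $H_{j-1}$. We now derive Table~\ref{tab:cum}.
The fourth-order statement is proved in Appendix~\ref{app:fourth}.

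\subsection{Thinning}\label{sub:thin}

The statistics $\Rlr,\Rwo,\Rwt,\Rwf$ are unchanged when the $y_i$ are rescaled
by a positive constant, and when observations with $y_i=0$ are deleted. Fix
$0<p<1$, and let $Y'$ equal $Y/\sqrt p$ with probability $p$ and $0$ otherwise.
Each of the four statistics then has the same law for $n$ copies of $Y'$ as for
$N\sim\mathrm{Bin}(n,p)$ copies of $Y$.

Apply \eqref{eq:form} to both descriptions. The quantities $\la_j'$ for $Y'$ at
sample size $n$ equal the $\la_j$ for $Y$ at sample size $np$. After discarding
the exponentially rare event $N<np/2$, Taylor's formula gives
\[
 \E N^{-1/2}=(np)^{-1/2}\Big(1+\frac{3(1-p)}{8np}\Big)+O(n^{-2}),\qquad
 \E N^{-j/2}=(np)^{-j/2}+O(n^{-2})\quad(j=2,3,4).
\]
The two expansions therefore differ by
$\frac{1-p}{np}\big[q_0+\la_3'(q_{03}+\frac38q_3)\big]$. They must agree, so for
these four statistics
\begin{equation}\label{eq:thin}
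 q_0=0,\qquad q_{03}=-\tfrac38q_3 .
\end{equation}

\subsection{Two-point laws and the likelihood ratio}\label{sub:two}

Let $Y$ take two values, the positive one with probability $p$. Then
$\ga=(1-2p)/\sqrt{p(1-p)}$ can be any real number, and $Y^2=1+\ga Y$. Hence
\begin{equation}\label{eq:two}
 \la_4=\la_3^2+\ep^2,\qquad \la_5=\la_3^3+2\ep^2\la_3 .
\end{equation}
Two-point laws thus determine $q_3$, $q_4+q_{33}$ and $q_4+q_0$. Together with
$q_0=0$, this gives the following rule.
\begin{quote}
\emph{To find the third-order expansion of $\Rlr$, $\Rwo$, $\Rwt$ or $\Rwf$ for
every law, find it for two-point laws and write it in terms of $\la_3$ and
$\la_4$ alone, using $\ep^2=\la_4-\la_3^2$.}
\end{quote}

For a two-point law the experiment is binomial. Let $\hat p$ be the observed
frequency, and let $x=(\hat p-p)/\sqrt{p(1-p)}$ be the sample mean of the
$Y_i$. Then
\[
 \hat p(1-\hat p)=p(1-p)V(x),\qquad V(x)=1+\ga x-x^2,\qquad \frac1{p(1-p)}=\ga^2+4 .
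\]
Moreover $\Rlr=\sqrt n\,r$, where
$r^2/2=\hat p\log\frac{\hat p}{p}+(1-\hat p)\log\frac{1-\hat p}{1-p}$. The
second derivative of this expression in $x$ is $1/V$. Integrating the series
of $1/V$ twice gives $r=x\sqrt{K(x)}$, with
\begin{equation}\label{eq:K}
 K=1-\frac\ga3x+\frac{\ga^2+1}{6}x^2-\frac{\ga^3+2\ga}{10}x^3+\cdots .
\end{equation}
By Stirling's formula, uniformly for $x$ near $0$, the probability of the value
$\hat p$ is
\[
 \frac{\phi(\Rlr)}{\sqrt{n\hat p(1-\hat p)}}
 \left[1+\frac{\ep^2}{12}\Big(1-\frac{\ga^2+4}{V}\Big)+O(\ep^4)\right].
\]
Sum this against $f(\Rlr)$, where $f$ is bounded and smooth with derivatives
of polynomial growth. A smooth cutoff to small $x$ costs an exponentially
small error. Apart from its $O(\ep^4)$ term, the summand is smooth on a scale
of $\sqrt n$ lattice steps, so the Euler--Maclaurin formula replaces the sum by
an integral with an error below every power of $\ep$. We obtain
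$\E f(\Rlr)=\int f\phi q+O(\ep^4)$, where $q$ is the expansion through $\ep^3$ of
\begin{equation}\label{eq:binom}
 V^{-1/2}\frac{dx}{dr}
 \left[1+\frac{\ep^2}{12}\Big(1-\frac{\ga^2+4}{V}\Big)\right]
 \qquad\text{at } r=\ep z .
\end{equation}
We have
\begin{equation}\label{eq:V}
 V^{-1/2}=1-\frac\ga2x+\frac{3\ga^2+4}{8}x^2-\frac{5\ga^3+12\ga}{16}x^3+\cdots,
\end{equation}
as well as $K^{-1}=1+\frac\ga3x+\cdots$ and
$K^{-3/2}=1+\frac\ga2x-\frac{\ga^2+6}{24}x^2+\cdots$. So \eqref{eq:lagrange}
gives $V^{-1/2}dx/dr=1-\frac\ga6r+\frac{\ga^2+3}{12}r^2+\cdots$. The bracket in
\eqref{eq:binom} is $1-\frac{\ga^2+3}{12}\ep^2+O(\ep^3)$. By the rule above,
for every law,
\begin{equation}\label{eq:LR3}
 q=1-\frac{\la_3}{6}z+\frac{3\la_4-2\la_3^2}{12}H_2(z)+O(\ep^3).
\end{equation}
To this accuracy, $\phi q$ is the normal density with mean and variance
\begin{equation}\label{eq:mu}
 \mu=-\frac{\la_3}{6},\qquad 1+\nu=1+\frac{\la_4}{2}-\frac{13\la_3^2}{36}.
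\end{equation}
This is the first row of Table~\ref{tab:cum}.

\subsection{The observed Wald statistic and its variants}\label{sub:wald}

By the rule, we may again assume a two-point law. Write $R=\Rlr$ and work on
the event $|R|\le\log n$, whose complement has probability below every power of
$\ep$. Remainders $O(\ep^3)$ in this subsection may carry a polynomial factor
in $|R|$, which does not affect their order in expectation.

Put $w_i=y_i/(1+\hta y_i)$, so that $\sum w_i=0$ and $\sum w_i^2=J$. With
$g=J^{-3/2}\sum w_i^3$ and $h=J^{-2}\sum w_i^4$,
\[
 L(\hta)-L(\hta-v/\sqrt J)=-\sum\log(1-vw_i/\sqrt J)
 =\frac{v^2}2+\frac{gv^3}3+\frac{hv^4}4+\cdots .
\]
Let $v(z)$ be the value of $v$, with the sign of $z$, at which this equals
$z^2/2$. Inverting the series gives $v(z)=z-gz^2/3+dz^3+O(\ep^3)$, where
$d=5g^2/18-h/4$. This one function describes all three statistics exactly:
\[
 \Rwo=v(R),\qquad \Rwt=\frac{2v(R)}{v(1)-v(-1)},\qquad \Rwf=\frac{v(R)}{v(1)} .
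\]
The $w_i$ are centered and take two values with frequencies $\hat p$ and
$1-\hat p$. The two-point moment formulas therefore give
$g=\ep(\ga-2x)/\sqrt{V(x)}$ and $h=g^2+\ep^2$. Since $x=\ep R+O(\ep^2R^2)$, we
have up to $O(\ep^3)$
\[
 g=\la_3+g_1R,\qquad g_1=-2\ep^2-\tfrac12\la_3^2=\tfrac32\la_3^2-2\la_4,\qquad
 d=\tfrac5{18}\la_3^2-\tfrac14\la_4 .
\]
Each statistic is thus $c\,(R+a_2R^2+a_3R^3)+O(\ep^3)$, where
$a_3=d-g_1/3=\frac5{12}\la_4-\frac29\la_3^2$ and
\[
\begin{array}{c|ccc}
 & \Rwo & \Rwt & \Rwf\\ \hline
 1/c & 1 & 1+d & 1-\la_3/3+d\\
 a_2 & -\la_3/3 & -\la_3/3 & (g_1-\la_3)/3
\end{array}
\]

By section~\ref{sub:two} we may treat $R$ as normal with parameters
\eqref{eq:mu}. The factor $e^{uR}$ shifts the mean of this normal law by
$(1+\nu)u$, so up to $O(\ep^3)$,
\[
 \log\E e^{u(R+a_2R^2+a_3R^3)}=\mu u+\tfrac{1+\nu}2u^2
 +a_2u(1+u^2+2\mu u)+a_3u(u^3+3u)+a_2^2u^2(1+2u^2).
\]
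Rescaling by $c$, we read off
\begin{align*}
 \ka_1&=c(\mu+a_2), &
 \ka_2&=c^2(1+\nu+4\mu a_2+2a_2^2+6a_3)=c^2\big(1+3\la_4-\tfrac54\la_3^2\big),\\
 \ka_3&=6c^3a_2, &
 \ka_4&=24a_3+48a_2^2=10\la_4 .
\end{align*}
Inserting $c$ and $a_2$ gives the last three rows of Table~\ref{tab:cum}. In
particular, for $\Rwf$,
\[
 \ka_1=\Big(1+\frac{\la_3}3\Big)\Big(-\frac{\la_3}2+\frac{\la_3^2}2-\frac{2\la_4}3\Big)
 +O(\ep^3)=-\frac{\la_3}2-\frac{2\la_4-\la_3^2}{3}+O(\ep^3).
\]

\subsection{The score and expected Wald statistics}\label{sub:score}

The score $\Rsc=\sum y_i$ is a sum of independent terms, with cumulants $0$,
$1$, $\la_3$ and $\la_4-3\ep^2$. For two-point laws, $\Rwe=\sqrt n\,x=\Rsc$.
By \eqref{eq:two}, the third-order expansions of the two statistics can
therefore differ only by $\la_4-\la_3^2-\ep^2$ times the difference of their
polynomials $q_4$.

We find this difference from part (b) of the Lemma. For the likelihood
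\eqref{eq:Ly}, the score is $G+y$, and $\hta\le z$ exactly when
$L_y'(z)\le0$. For $1+yz>0$, the distribution functions thus differ by
\[
 \Phi(z-y+\Delta)-\Phi(z-y),\qquad
 \Delta=y-\frac{y}{1+yz}=zy^2-z^2y^3+z^3y^4-\cdots .
\]
Since $\phi(z-y)=\phi(z)(1+zy+\frac12H_2y^2+\cdots)$, the coefficient of $y^4$
is\footnote{Here and in Appendix~\ref{app:fourth}, expansions in $y$ may be
integrated term by term. On $|z|\le|y|^{-1/2}$ the Taylor remainders are
dominated by $\phi(z)$ times a polynomial, and the remaining values have
probability below every power of $|y|$.}
\[
 \phi(z)\big(z^3-z^3+\tfrac12zH_2-\tfrac12z^3\big)=-\tfrac12z\phi(z).
\]
The polynomials $q_4$ therefore differ by $H_2/2$. By \eqref{eq:hermite}, passing
from $\Rsc$ to $\Rwe$ adds $\la_4-\la_3^2-\ep^2$ to $\ka_2$ and changes nothing
else. This completes Table~\ref{tab:cum}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
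\section{A Numerical Check}\label{sec:check}

The simulations in~\cite[app.~D]{vt} use a flat background and a Gaussian
signal, for which $\ga\approx1.11$ and $\rho\approx2.69$. Consider $n$ times the
difference between the means of $\Rwf$ and $\Rwt$. Table~\ref{tab:cum} predicts
the limit $(\ga^2-2\rho)/3\approx-1.38$, whereas the formula printed
in~\cite{vt} predicts $-2.28$. The simulated means reported there give
$-1.54$, $-1.43$, $-1.40$ and $-1.38$ at $n=200$, $1000$, $5000$ and $25000$.
This comparison plays no part in the proof.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:discuss}

Through third order, four of the six expansions are consequences of Stirling's
formula for the binomial distribution. The reason is that $\ga$ and $\rho$ are
the only features of the model that enter, and thinning rules out a separate
term in $1/n$. The expected Wald statistic and the fourth-order LR terms each
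need one further coefficient, which the experiment \eqref{eq:Ly} supplies.

The normalizing transformation of~\cite{vt} is also justified by the Theorem.
Let $\tilde F$ be the approximation in \eqref{eq:cdf}. For large $n$ it is
increasing on $|z|\le\log n$, with values in $(0,1)$, and $R$ leaves this range
with probability $O(n^{-3/2})$. Hence $\Phi^{-1}(\tilde F(R))$ is standard normal
up to a uniform error $O(n^{-3/2})$, however it is defined outside that range.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Form of the Expansions}\label{app:form}

We prove the Lemma. The letter $C$ denotes absolute constants that may change
from line to line.

\paragraph{Reduction to a polynomial.}
Let $S_k=\sum y_i^k$. Give $S_1$ weight $0$, $S_2-1$ weight $1$, and $S_k$
weight $k-2$ for $k\ge3$. Put
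\[
 U=2+|S_1|,\qquad
 \eta=|S_2-1|+\sum_{k=3}^7\Big(\sum_i|y_i|^k\Big)^{1/(k-2)} ,
\]
so that a variable of weight $w\ge1$ is at most $\eta^w$ in size. By (M) and
the Marcinkiewicz--Zygmund inequality, $U$ and $\eta/\ep$ have bounded moments
of every order needed below.

Write $L(\theta)=S_1\theta-\theta^2/2+D(\theta)$, and suppose that $\eta U^C$ is
small. For $|\theta|\le2U$ we have $|\theta y_i|\le\frac12$, and
\[
 D(\theta)=-(S_2-1)\frac{\theta^2}2+S_3\frac{\theta^3}3-\dots-S_6\frac{\theta^6}6
 +O(\eta^5U^7),
\]
with the same error for the first three derivatives. The definitions and
Taylor's formula give
\begin{align*}
 \hta&=S_1+D'(\hta), &
 \sigma^\pm&=\Big(1-2\int_0^1(1-v)D''(\hta\pm v\sigma^\pm)\,dv\Big)^{-1/2},\\
 J&=1-D''(\hta), &
 \Rlr&=\hta\,\Big(1-2\int_0^1vD''(v\hta)\,dv\Big)^{1/2}.
\end{align*}
The equations in the first row are contractions near $S_1$ and $1$, with ratio
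$O(\eta U^C)$, and by concavity their fixed points are the required solutions.
Iterating them and expanding the square roots and quotients yields
\begin{equation}\label{eq:poly}
 R=\Pi(S_1,\dots,S_6)+O(\eta^5U^C).
\end{equation}
Here $\Pi$ is a fixed polynomial with terms of weight at most $4$, and its part
of weight $0$ is $S_1$.

Let $Q$ be the part of weight at most $3$ in the series of $e^{u(\Pi-S_1)}$. It
is a polynomial in $u$ and $S_1,\dots,S_5$, and for fixed $t$,
\begin{equation}\label{eq:Q}
 e^{uR}=e^{uS_1}Q(S_1,\dots,S_5)+O\big(\eta^4(U+\eta)^C\big).
\end{equation}
When $\eta U^C$ is not small, \eqref{eq:Q} holds trivially on enlarging its
constants. The error has expectation $O(\ep^4)$.

\paragraph{Parts (a) and (b).}
For imaginary $u_1,\dots,u_5$, let $e_j=[y^j]\exp(\sum_ku_ky^k)$, and put
$\Lambda=e_2+\la_3e_3+\la_4e_4+\la_5e_5$. By independence and $\E Y=0$,
\begin{equation}\label{eq:gen}
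 \E\exp\Big(\sum_ku_kS_k\Big)=\big(1+\ep^2\Lambda+O(\ep^6)\big)^n
 =e^\Lambda\big(1-\tfrac12\ep^2\Lambda^2\big)+O(\ep^4).
\end{equation}
By (M), the same error bounds hold for the finitely many derivatives in the
$u_k$ that we need. To obtain $\E[e^{uS_1}Q]$, apply
$Q(\partial_{u_1},\dots,\partial_{u_5})$ to \eqref{eq:gen} at $(u,0,0,0,0)$.

Expanding the right side of \eqref{eq:gen} through order $\ep^3$ produces
exactly the monomials in \eqref{eq:form}. Each is multiplied by
$e^{e_2}=e^{u_1^2/2+u_2}$ and by a fixed polynomial in the $u_k$. After
differentiation, each is multiplied by $e^{u^2/2}$ and a fixed polynomial in
$u$. The leading term is $\E[e^{uG}Q(G,1,0,0,0)]=e^{u^2/2}$. Now
\eqref{eq:hermite} gives (a).

The coefficient of $\la_j$ in \eqref{eq:gen} is
\[
 e_je^{e_2}=[y^j]\;\E\exp\big(u_1(G+y)+u_2(1+y^2)+u_3y^3+u_4y^4+u_5y^5\big).
\]
The values $G+y,\ 1+y^2,\ y^3,\dots$ play the role of the $S_k$ in the Taylor
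series of $L_y$. The derivation of \eqref{eq:Q} applies to $L_y$ with
$\eta=O(|y|^{7/5})$, and its error then has expectation $o(|y|^5)$. Applying
$Q(\partial_{u_1},\dots,\partial_{u_5})$ proves (b).

\paragraph{Part (c).}
We use the classical existence theorem for Edgeworth expansions of polynomial
statistics~\cite{chibisov}; see also~\cite{bg,skovgaard}.
\begin{quote}
Let $Z$ be $\ep$ times a sum of $n$ independent copies of a centered random
vector that satisfies Cram\'er's condition and whose first coordinate has
variance $1$. Let $h_1,\dots,h_k$ be polynomials. Suppose the vector has enough
finite moments, the number depending only on its dimension, on $k$, and on the
degrees. Then there are polynomials $P_1,P_2,P_3$ such that, uniformly in $z$,
\[
 P\Big(Z_1+\sum_{j=1}^k\ep^jh_j(Z)\le z\Big)
 =\Phi(z)+\phi(z)\sum_{j=1}^3\ep^jP_j(z)+O(\ep^4).
\]
\end{quote}
No information about the $P_j$ is taken from this theorem. It applies to $\Pi$
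with $Z_k=\ep\sum_i(Y_i^k-\E Y^k)$, because
$S_k=\ep^{k-2}\E Y^k+\ep^{k-1}Z_k$. By \eqref{eq:poly} and Markov's inequality,
$P(|R-\Pi|>\ep^4)=O(\ep^4)$, so $R$ has the same expansion as $\Pi$.

Integrate $e^{uz}$ by parts against this expansion over $|z|\le\log n$; the
tails have mass $O(\ep^4)$. This expands $\E e^{uR}$ with error
$O(\ep^4\log n)=o(\ep^3)$. Comparison with (a), and uniqueness of Fourier
transforms, identify the expansion as $\int_{-\infty}^z\phi q$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Fourth-Order Terms for $\Rlr$}\label{app:fourth}

Four polynomials remain. Thinning gives one, the extra observation gives
another, and two-point laws give the last two.

\paragraph{Thinning.}
By \eqref{eq:thin} and \eqref{eq:LR3}, $q_{03}=z/16$.

\paragraph{One extra observation.}
For the likelihood \eqref{eq:Ly}, write $R=R_y$, $x=y\hta$ and $v=y^2/(1+x)^2$.
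The likelihood equation is $G=\hta-y/(1+x)$, so $dG/d\hta=1+v$. Substituting it
in $R^2=2L_y(\hta)$ gives
\[
 R^2=\hta^2\big(1+y^2k(x)\big),\qquad
 k(x)=\frac2{x^2}\Big(\log(1+x)-\frac x{1+x}\Big)
 =1-\tfrac43x+\tfrac32x^2-\tfrac85x^3+\cdots,
\]
and also $G^2=R^2-2\log(1+x)+v$. The density of $R$ at $z$ is therefore
$\phi(z)F\,dx/dr$, where $r=yz=x\sqrt{1+y^2k(x)}$ and
\[
 F=(1+x)(1+v)e^{-v/2}=(1+x)+\frac{y^2}{2(1+x)}-\frac{3y^4}{8(1+x)^3}+O(y^6).
\]
In the double series of $F\,dx/dr$ in $r$ and $y^2$, the coefficient of $y^5$
at fixed $z$ comes from $r^5$, $r^3y^2$ and $ry^4$. The first does not occur,
since the series is $1+r$ at $y^2=0$. By \eqref{eq:lagrange}, the other two have
coefficients
\begin{align*}
 [x^3]\Big(\frac1{2(1+x)}-2(1+x)k\Big)&=-\frac12+\frac15=-\frac3{10},\\
 [x]\Big(-\frac3{8(1+x)^3}-\frac k{2(1+x)}+(1+x)k^2\Big)
 &=\frac98+\frac76-\frac53=\frac58 .
\end{align*}
By part (b) of the Lemma,
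$q_5=-\frac3{10}z^3+\frac58z=-\frac3{10}H_3-\frac{11}{40}z$.

\paragraph{Two-point laws.}
From \eqref{eq:K},
$K^{-2}=1+\frac{2\ga}3x-\frac13x^2+\big(\frac{2\ga^3}{135}+\frac\ga{15}\big)x^3+\cdots$.
Multiplying by \eqref{eq:V} and using \eqref{eq:lagrange},
\[
 [r^3]\,V^{-1/2}\frac{dx}{dr}=-\frac{103\ga^3}{2160}-\frac{11\ga}{60}.
\]
The bracket in \eqref{eq:binom} is
$1-\frac{\ga^2+3}{12}\ep^2+\frac{\ga(\ga^2+4)}{12}\ep^3z+\cdots$. Its product
with $1-\ga\ep z/6$ contributes $(7\ga^3+27\ga)z/72$ at order $\ep^3$. Insert
\eqref{eq:two} in \eqref{eq:form} and compare the coefficients of $\ga\ep^3$
and $\ga^3\ep^3$:
\[
 q_{03}+q_{34}+2q_5=-\tfrac{11}{60}z^3+\tfrac38z,\qquad
 q_{333}+q_{34}+q_5=-\tfrac{103}{2160}z^3+\tfrac7{72}z .
\]
Hence
\[
 q_{34}=\tfrac5{12}z^3-\tfrac{15}{16}z=\tfrac5{12}H_3+\tfrac5{16}z,\qquad
 q_{333}=-\tfrac{71}{432}z^3+\tfrac{59}{144}z=-\tfrac{71}{432}H_3-\tfrac1{12}z .
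\]

\paragraph{Conclusion.}
Altogether, $q=1+\beta_1z+\beta_2H_2+\beta_3H_3$ with
\[
 \beta_1=-\frac{\ga\ep}6+\delta_1\ep^3,\qquad
 \beta_2=\frac{3\rho-2\ga^2}{12}\ep^2,\qquad \beta_3=\delta_2\ep^3 .
\]
Part (c) of the Lemma and \eqref{eq:hermite} give
$P(\Rlr\le z)=\Phi(z)-\phi(z)(\beta_1+\beta_2z+\beta_3H_2)+O(\ep^4)$, as claimed.
Taking the logarithm of $e^{u^2/2}(1+\beta_1u+\beta_2u^2+\beta_3u^3)$ gives, up
to $O(\ep^4)$,
\[
 \ka_1=\beta_1,\qquad \ka_2=1+2\beta_2-\beta_1^2,\qquad
 \ka_3=6\beta_3-6\beta_1\beta_2+2\beta_1^3=\delta_3\ep^3,
\]
and $\ka_j=0$ for $j\ge4$. This completes the proof of the Theorem. \qed

\end{document}
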